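\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\SIP}{\mathrm{SIP}}
\newcommand{\Ncore}{N_{\mathrm{core}}}
\newcommand{\Nseq}{N_{\mathrm{seq}}}
\newcommand{\Nsim}{N_{\mathrm{sim}}}
\newcommand{\cP}{\mathcal{P}}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\title{Sharp iteration counts for two finitely feasible algorithms in convex semi-infinite optimization}
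\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
Schmid and Poursanidis gave a sequential and a simultaneous discretization algorithm that solve strictly feasible convex semi-infinite problems with strictly convex objective to any precision $\delta$ in finitely many iterations. We determine how many iterations are needed when all subproblems are solved exactly. For strongly convex objectives and Lipschitz data, the worst case is $\Theta(1/\delta)$ for the sequential algorithm (with cold or warm starts) and $\exp(\Theta(1/\delta))$ for the simultaneous one. If all inactive points are dropped, both orders are attained for all small $\delta$ by a single explicit projection problem on a box in $\R^8$, started from four points. Without dropping, both algorithms can solve that problem in $O(\log(1/\delta))$ iterations. For merely strictly convex objectives, termination can be arbitrarily slow. On a problem in five variables, dropping inactive points and restricting the constraints by $\eps$ each lead to $O(1)$ iterations, but together they lead to $\Theta(1/\eps)$. Finally, on a non-parametric monotone regression problem with two data points, the simultaneous algorithm builds discretizations of size $\exp(\Omega(1/\delta))$ for every value of its dropping threshold.
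}
\end{abstract}

\section{Introduction}

This paper is about the cost of solving convex semi-infinite problems
\begin{align} \label{eq:SIP}
\min_{x\in X} f(x) \quad \text{s.t.} \quad g(x,y) \le 0 \quad \text{for all } y \in Y
\end{align}
by adaptive discretization. Here $X$ is a compact convex subset of a normed space, $Y$ is a compact metric space, $f$ is strictly convex, the functions $g(\cdot,y)$ are convex, and a strictly feasible point exists. The goal is a $\delta$-approximate solution, meaning an exactly feasible point whose objective value is within $\delta$ of the optimum.

Schmid and Poursanidis~\cite{ScPo21} reach this goal by combining two techniques. One is the restriction of the constraints to $g(x,y)\le-\eps$, as in~\cite{Mi11}. The other goes back to~\cite{BlFa76} and drops every discretization point whose slack exceeds a threshold $\rho\in[0,\infty]$. From the resulting core algorithm they build a sequential and a simultaneous algorithm, and they prove that both stop at a $\delta$-approximate solution. They give no bound on the total number of subproblems solved.
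\smallskip

We show how far these termination theorems can be made quantitative. Throughout, all subproblems are solved exactly, and each stage of the sequential algorithm starts from a discretization that has occurred before. Both conventions are admissible in~\cite{ScPo21}. If the data are Lipschitz and $f$ is uniformly convex of order $q\ge2$, then the worst-case iteration counts of the two algorithms are
\begin{align} \label{eq:orders}
\Nseq(\delta)=\Theta(\delta^{1-q}) \qquad\text{and}\qquad \Nsim(\delta)=\exp\big(\Theta(\delta^{1-q})\big)
\end{align}
(Corollaries~\ref{cor:seq} and~\ref{cor:sim}). The upper bounds hold for every $\rho$. The lower bounds hold for $\rho=0$, the value that keeps the fewest points, and they come from one problem in eight variables that does not depend on $\delta$. For $q=2$, this is a Euclidean projection problem on a box, with constraints that are affine in $x$ and quadratic in $y$. With $\rho=\infty$, both algorithms can solve it in $O(\log(1/\delta))$ iterations. Variants of the problem show that no rate at all holds under the assumptions of~\cite{ScPo21}.

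Two further examples complete the picture. On a problem in five variables, the core algorithm needs a bounded number of iterations if it only restricts or only drops, but $\Theta(1/\eps)$ iterations if it restricts and drops all inactive points (Theorem~\ref{thm:five}). On a non-parametric monotone regression problem, the simultaneous algorithm needs $\exp(\Omega(1/\delta))$ discretization points for every $\rho$, while the sequential algorithm without dropping needs $\Theta(1/\delta)$ (Theorem~\ref{thm:regression}).
\smallskip

Upper bounds for the unrestricted method ($\eps=0$) are well known. Topkis~\cite{To70} proved an arithmetic rate for cutting-plane methods that drop constraints. For strongly convex $f$ and affine constraints, the rate $O(1/k)$ is proved in~\cite{CeOu22, OuCe25}, and Theorems~5 and~6 of~\cite{OuCe25} allow both dropping and inexact lower-level solutions. Our Proposition~\ref{prop:upper} is a routine variant of these results.

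The lower bounds we are aware of are of a different kind. Seidel and K\"ufer~\cite{SeKu19} show that the method of~\cite{BlFa76} need not converge faster than linearly. Turan, J\"aschke and Kannan~\cite{TuJaKa23} give an example whose iteration count is exponential in the dimension. The method is dual to a corrective Frank--Wolfe method~\cite{OuCe25}, but the standard $\Omega(1/k)$ bound for such methods~\cite{Ja13} requires the dimension to grow with $k$, and the fixed-dimensional bound of~\cite{CaCu68} concerns the variant without reoptimization. Theorem~\ref{thm:eight} gives one finite-dimensional problem with polynomial data on which the method with $\rho=0$ has error of exact order $1/k$ for all $k$. To our knowledge, no such example has been published.
\smallskip

The lower bounds in finite dimension rest on a block of four variables in which the iterates run around a triangle of size $\sigma$. The constraint added at one vertex becomes slightly inactive two vertices later. It is then dropped, and the next iterate returns to the first vertex. The bounds on the variables are essential here, since they belong to $X$ and are never dropped. This resembles cycling in the dual simplex method~\cite{Be55}. Strict convexity excludes a true cycle, so we let the cycle drift, about as slowly as the curvature of $f$ permits. For quadratic $f$ it survives for $\Theta(1/\sigma)$ iterations.

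In the five-variable problem, the restriction itself sets the scale $\sigma=2\eps$. In the eight-variable problem, two copies of the parabola example from~\cite{SeKu19} take turns in erasing the cycle and restarting it at a smaller scale. The exponential in~\eqref{eq:orders} then arises because the simultaneous algorithm divides $\eps$ by a fixed factor whenever it refines its lower bound.
\smallskip

We use the following notation. For $S\subset Y$ and $\eps\ge0$, the problem $\SIP_{-\eps}(S)$ is to minimize $f$ on $X$ subject to $g(x,y)\le-\eps$ for $y\in S$. Its optimal value and its solution are $\val_\eps(S)$ and $x_\eps(S)$. We put
\begin{align*}
f^*:=\val_0(Y), \qquad G(x):=\max_{y\in Y}g(x,y),
\end{align*}
and call every maximizer of $g(x,\cdot)$ a strongest violator at $x$. Finitely many constraint functions $g_i$, as in~\cite{ScPo21}, are covered by taking $g:=\max_i g_i$. The modulus of continuity of $f$ is $\omega_f$. The letters $c,C$ denote positive constants that may depend on the problem and on the fixed inputs of the algorithms, but not on $\delta$, $\eps$ or the iteration index. The symbol $\asymp$ means equality up to such constants. All results hold for every way of breaking ties between strongest violators.

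\section{Some preliminaries}

The first condition below collects the assumptions on the problem made in the main theorems of~\cite{ScPo21}. The second is a quantitative version of it.

\begin{cond} \label{cond:basic}
$X$ is a compact convex subset of a normed space and has more than one point, and $Y\neq\emptyset$ is a compact metric space. The functions $f$ and $g$ are continuous, $f$ is strictly convex, and every $g(\cdot,y)$ is convex. There are $\bar x\in X$ and $\eps^*>0$ with $G(\bar x)\le-\eps^*$.
\end{cond}

\begin{cond} \label{cond:uniform}
Condition~\ref{cond:basic} holds, $f$ and all $g(\cdot,y)$ are Lipschitz with a common constant $L$, and there are $q\ge2$ and $\mu>0$ with
\begin{align} \label{eq:uniform}
f\Big(\frac{x+x'}{2}\Big)\le\frac{f(x)+f(x')}{2}-\frac{\mu}{2}\norm{x-x'}^q \qquad (x,x'\in X).
\end{align}
\end{cond}

Condition~\ref{cond:basic} is always assumed, and all restriction parameters are taken from $[0,\eps^*/2]$. Every problem $\SIP_{-\eps}(S)$ then has exactly one solution. We can therefore omit the branches of the algorithms in~\cite{ScPo21} that deal with infeasible subproblems. The following estimate is standard.

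\begin{lm} \label{lm:slater}
Put $\Lambda:=2(\max_X f-\min_X f)/\eps^*$. If $x\in X$ and $V\ge0$ satisfy $g(x,y)+\eps\le V$ for all $y\in S$, then $\val_\eps(S)\le f(x)+\Lambda V$. In particular,
\begin{align} \label{eq:slater}
\val_\eps(S)\le\val_0(S)+\Lambda\eps\le f^*+\Lambda\eps .
\end{align}
\end{lm}

\begin{proof}
With $\theta:=V/(V+\eps^*/2)$, the point $(1-\theta)x+\theta\bar x$ is feasible for $\SIP_{-\eps}(S)$. By convexity, its objective value is at most $f(x)+\Lambda V$. For~\eqref{eq:slater}, take $x=x_0(S)$ and $V=\eps$.
\end{proof}

Our finite-dimensional examples depend on a function $\psi$, called the profile, that sets the curvature of the objective.

\begin{cond} \label{cond:profile}
$\psi\in C^1(\R)$ is even and strictly convex, $\psi(0)=0$, and $\psi'(s)\le s$ for $s\in[0,1]$.
\end{cond}

Such a profile satisfies $0<\psi(s)<s\psi'(s)$ and $\psi(s)\le s^2/2$ for $s\in(0,1]$. Its tangents
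\begin{align*}
\ell_w(s):=\psi(w)+\psi'(w)(s-w)
\end{align*}
satisfy $\ell_w(s)\le\psi(s)$, with equality only for $w=s$. The main profiles are $\psi_q(s):=|s|^q/q$ with $q\ge2$. By Clarkson's inequality for real numbers, the sum of $\sum_i\psi_q(x_i)$ and a linear function satisfies~\eqref{eq:uniform} on $\R^n$ for some $\mu>0$.

In these examples, $X$ is a box and the constraints are affine in $x$. We identify solutions of discretized problems through the Karush--Kuhn--Tucker conditions. A \emph{certificate} for a feasible point is a family of multipliers $\lambda_y\ge0$, zero for inactive constraints, such that each partial derivative of the Lagrangian either vanishes or is positive with the corresponding variable at its lower bound. A feasible point with a certificate is the solution.

\section{Iteration counts of the core algorithm}

This section contains the general upper bound for the core algorithm and the constructions on which our lower bounds rest.

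\subsection{Core algorithm}

Fix $\rho\in[0,\infty]$. An \emph{$\eps$-update} of a finite set $S\subset Y$ is a set
\begin{align} \label{eq:update}
\{y\in S: g(x_\eps(S),y)\ge-\eps-\rho\}\cup\{y^*\},
\end{align}
where $y^*$ is a strongest violator at $x_\eps(S)$. The following is Algorithm~3.1 of~\cite{ScPo21} with zero tolerances and one new point per iteration.

\begin{algo} \label{algo:core}
Input: $\eps\in[0,\eps^*/2]$, $\rho\in[0,\infty]$ and a finite set $Y^0\subset Y$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $x^k:=x_\eps(Y^k)$.
\item If $G(x^k)\le0$, stop. Otherwise let $Y^{k+1}$ be an $\eps$-update of $Y^k$.
\end{enumerate}
We write $\Ncore$ for the number of iterates computed.
\end{algo}

\begin{prop} \label{prop:upper}
Under Condition~\ref{cond:uniform}, every iterate $x^k$ with $k\ge1$ satisfies
\begin{align} \label{eq:upper}
\val_\eps(Y)-f(x^k)+\eps\le Ck^{-1/(q-1)},
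\end{align}
where $C$ is independent of $\eps$, $\rho$ and $Y^0$. In particular, $\Ncore\le C\eps^{1-q}$ for $\eps>0$.
\end{prop}

\begin{proof}
Let $D_k\ge\eps$ denote the left-hand side of~\eqref{eq:upper}. Suppose that the algorithm does not stop at $k$, and put $V:=G(x^k)+\eps>\eps$. Lemma~\ref{lm:slater} gives $D_k\le(\Lambda+1)V$.

The finitely many dropped constraints are inactive at $x^k$. Hence $x^k$ minimizes $f$ on the convex set defined by the retained ones. That set contains $x^{k+1}$ and the midpoint of $x^k$ and $x^{k+1}$, so~\eqref{eq:uniform} yields $f(x^{k+1})-f(x^k)\ge\mu\|x^{k+1}-x^k\|^q$. The new constraint forces $\|x^{k+1}-x^k\|\ge V/L$. Thus $D_{k+1}\le D_k-cD_k^q$. If $D_{k+1}>0$, the convexity of $s\mapsto s^{1-q}$ turns this into
\begin{align*}
D_{k+1}^{1-q}\ge D_k^{1-q}+(q-1)c .
\end{align*}
Summing over $k$ proves~\eqref{eq:upper}. The last assertion follows from $D_k\ge\eps$.
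\end{proof}

\subsection{A slowly drifting cycle}

Fix a profile $\psi$. The building block has variables $(u,t)\in[0,1]^3\times[0,1]$ and a real parameter $\sigma$. The coordinates of $u$ and the unit vectors $e_i\in\R^3$ are indexed modulo $3$. Put
\begin{align*}
\phi(u,t):=t+\psi(t)+\sum_{i=1}^3\big(u_i+\psi(u_i)\big), \qquad p(a):=a+\frac{a^2}{2}.
\end{align*}
On the index set $Y_c:=\{*\}\sqcup(\Z_3\times[0,1]^2)$, define
\begin{align*}
h(u,t,\sigma;*)&:=\sigma-u_1-u_2-u_3,\\
h(u,t,\sigma;(i,a,w))&:=\Big(1+a-\frac{a^2}{2}\Big)\sigma-(1+a)t-p(a)(u_{i+1}+u_{i+2})\\
&\qquad+\ell_w(\sigma+2u_{i+1}+4u_{i+2}).
\end{align*}
These functions are affine in $(u,t,\sigma)$. Since $\ell_w(\sigma)\le\ell_w(0)\le0$ for $\sigma\le0\le w$, we have
\begin{align} \label{eq:off}
h(0,0,\sigma;y)\le\sigma \qquad(\sigma\le0,\ y\in Y_c).
\end{align}

Now fix $\sigma>0$ and run the exchange process with $\rho=0$ on this block, starting from $S_0:=\emptyset$. That is, $\xi_k$ minimizes $\phi$ on $[0,1]^4$ subject to $h(\cdot,\sigma;y)\le0$ for $y\in S_k$. The set $S_{k+1}$ consists of the points of $S_k$ that are active at $\xi_k$ and one point attaining
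\begin{align*}
H_k:=\max_{y\in Y_c}h(\xi_k,\sigma;y).
\end{align*}

\begin{lm} \label{lm:cycle}
Let $0<\sigma\le1/200$ and $\eta:=\psi'(\sigma)$. There is an integer $K$ with $1/(6\eta)<K\le1/\eta$ and $H_K<\sigma/2$ such that the following holds for $0\le k\le K$.
\begin{itemize}
\item[(i)] $\phi(\xi_k)\le3\sigma$ and $H_k\le2\sigma$. If $k\le1/(6\eta)$, then $H_k\ge5\sigma/8$.
\item[(ii)] The point $\xi_k$ has a certificate $(\lambda_y)_{y\in S_k}$ for which the numbers
\begin{align*}
A:=\sum_{y\in S_k}\lambda_y\,\partial_\sigma h(\xi_k,\sigma;y) \qquad\text{and}\qquad B:=\sum_{y\in S_k}\lambda_y
\end{align*}
lie in $[0,3]$.
\end{itemize}
\end{lm}

\begin{proof}
Put $\kappa:=\psi(\sigma)/\sigma$, so that $0<\kappa<\eta\le1/200$. Define
\begin{align} \label{eq:drift}
a_1:=1,\qquad a_{k+1}:=a_k-\frac{2\eta+\kappa}{1+a_k},
\end{align}
up to the first index $K$ with $p(a_K)+\kappa<1/2$. While $a_k\in[0,1]$, each decrement lies between $\eta$ and $3\eta$. Since $p(2/5)+\kappa<1/2$, it follows that $K$ exists, that $a_k>2/5$ for $k<K$, and that $a_K>3/8$. Hence $K\le1+5/(8\eta)\le1/\eta$. For $1\le k\le\min\{K,1/(6\eta)\}$ we have $a_k>1/2$ and so $p(a_k)>5/8$. In particular, $K>1/(6\eta)$.
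\smallskip

\emph{Step 1: strongest violators.} Let $t=\sigma(1-b)$ with $b\in[0,1]$, and let $u\in\{0,\sigma e_i\}$. Then
\begin{align} \label{eq:violator}
h(u,t,\sigma;(i,a,w))=\sigma\Big(p(b)-\frac{(a-b)^2}{2}\Big)+\ell_w(\sigma).
\end{align}
The maximum over $(a,w)$ is $\sigma(p(b)+\kappa)$, and it is attained only at $(a,w)=(b,\sigma)$.

Suppose in addition that $u=\sigma e_i$ and $b>3/8$. Then the constraint $*$ has value $0$, and for $j\ne i$ we have
\begin{align*}
h(u,t,\sigma;(j,a,w))\le\sigma(b+ab-a-a^2)+\psi(5\sigma)\le\sigma\Big(b+\frac1{16}\Big)<\sigma p(b).
\end{align*}
In this case, $(i,b,\sigma)$ is therefore the unique maximizer on all of $Y_c$.
\smallskip

\emph{Step 2: the first two iterates.} Clearly $\xi_0=0$, with an empty certificate. By~\eqref{eq:violator} with $b=1$, we have $H_0=\sigma(3/2+\kappa)$, and the maximizers are the three points $(i,1,\sigma)$. By cyclic symmetry we may assume that $i=1$ is chosen. Write
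\begin{align*}
y_k:=(k\bmod 3,\,a_k,\,\sigma)\qquad(1\le k\le K),
\end{align*}
so that $S_1=\{y_1\}$. For $w=\sigma$, the constraints can be written as
\begin{align} \label{eq:cut}
\begin{split}
h(u,t,\sigma;(i,a,\sigma))&=(1-a^2+\kappa)\sigma-(1+a)t\\
&\qquad+p(a)(\sigma-u_{i+1}-u_{i+2})+\eta(2u_{i+1}+4u_{i+2}).
\end{split}
\end{align}
Thus $y_1$ is active at $u=0$, $t=\sigma(3/4+\kappa/2)$. With the multiplier $\lambda:=(1+\psi'(t))/2$, the Lagrangian at this point has $t$-derivative $0$ and $u$-derivatives at least $1-3\lambda/2>0$. So this point is $\xi_1$.

By~\eqref{eq:violator} with $b=1/4-\kappa/2$, all constraints other than $*$ have value at most $\sigma(9/32+\kappa)$ at $\xi_1$. The constraint $*$ has value $\sigma$. Hence $H_1=\sigma$ and $S_2=\{*,y_1\}$.
\smallskip

\emph{Step 3: the cycle.} We prove by induction that, for $2\le k\le K$,
\begin{align} \label{eq:cycle}
\xi_k=\sigma(e_k,1-a_k),\qquad H_k=\sigma(p(a_k)+\kappa),\qquad S_{k+1}=\{*,y_{k-1},y_k\}.
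\end{align}
By Step~2 or the induction hypothesis, $S_k$ consists of $*$, $y_{k-1}$ and, if $k\ge3$, also $y_{k-2}$. Put $\xi=(u,t):=\sigma(e_k,1-a_k)$. The constraint $*$ is active at $\xi$. From~\eqref{eq:cut} and~\eqref{eq:drift} we obtain
\begin{align*}
h(\xi,\sigma;y_{k-1})=\sigma\big((1+a_{k-1})(a_k-a_{k-1})+\kappa+2\eta\big)=0
\end{align*}
and, for $k\ge3$,
\begin{align*}
h(\xi,\sigma;y_{k-2})&=\sigma\big((1+a_{k-2})(a_k-a_{k-2})+\kappa+4\eta\big)\\
&=\sigma\Big(2\eta-\frac{1+a_{k-2}}{1+a_{k-1}}(2\eta+\kappa)\Big)<0 .
\end{align*}
So $\xi$ is feasible, and exactly $*$ and $y_{k-1}$ are active. With $a:=a_{k-1}$, give $y_{k-1}$ and $*$ the multipliers
\begin{align*}
\lambda:=\frac{1+\psi'(t)}{1+a}\qquad\text{and}\qquad\lambda_*:=1+\eta-\lambda\,(p(a)-2\eta).
\end{align*}
Since $0<t<\sigma$, we have $1/2\le\lambda\le(1+\eta)/(1+a)$. Together with $12/25<p(a)<1+a$, this gives $0<\lambda_*<1$. The derivatives of the Lagrangian with respect to $t$, $u_k$, $u_{k+1}$ and $u_{k-1}$ are
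\begin{align*}
0,\qquad0,\qquad(2\lambda-1)\eta\ge0,\qquad1-\lambda_*>0 .
\end{align*}
As $u_{k+1}=u_{k-1}=0$, we have found a certificate, and so $\xi_k=\xi$. By Step~1, the new point is $y_k$ and $H_k$ has the stated value. This proves~\eqref{eq:cycle}.
\smallskip

Assertion~(i) and the inequality $H_K<\sigma/2$ can now be read off from Step~2 and~\eqref{eq:cycle}. Each of our certificates puts weight at most $1$ on $*$, where $\partial_\sigma h=1$. Apart from that, it puts weight at most $1+\eta$ on one point $y_l$, where $1\le\partial_\sigma h\le3/2+\eta$. This gives~(ii).
\end{proof}

\subsection{Restriction combined with dropping}

In the first example, the cycle is absent from the original problem and is created by the restriction.

\begin{ex} \label{ex:five}
The problem $\cP_5(\psi)$ has variables $x=(u,t,\tau)\in X:=[0,1]^4\times[-1,1]$, index set $Y:=Y_c\sqcup\{\circ\}$ and data
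\begin{gather*}
f(x):=\phi(u,t)+4\tau+\psi(\tau),\\
g(x,\circ):=-\tau,\qquad g(x,y):=h(u,t,2\tau;y)-\tau\quad(y\in Y_c).
\end{gather*}
Condition~\ref{cond:basic} holds with $\eps^*=1/100$, as the point $u_1=u_2=u_3=\tau=1/100$, $t=1/2$ shows. The origin is feasible by~\eqref{eq:off}, and feasible points have $\tau\ge0$. So the origin is the solution and $f^*=0$. For $\psi=\psi_2$, minimizing $f$ means minimizing the Euclidean distance to $-(1,1,1,1,4)$. $\blacktriangleleft$
\end{ex}

\begin{thm} \label{thm:five}
Let $\psi$ satisfy Condition~\ref{cond:profile}, and apply Algorithm~\ref{algo:core} to $\cP_5(\psi)$ with $Y^0=\emptyset$ and $\eps\le1/400$.
\begin{itemize}
\item[(i)] If $\eps=0$, then $\Ncore=2$ for every $\rho$.
\item[(ii)] There is a constant $C$ such that $\Ncore\le C$ whenever $\eps>0$ and $C\eps\le\rho\le\infty$.
\item[(iii)] If $\eps>0$ and $\rho=0$, then
\begin{align*}
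\frac{1}{6\psi'(2\eps)}\le\Ncore\le2+\frac{1}{\psi'(2\eps)} .
\end{align*}
In particular, $\Ncore\asymp1/\eps$ for $\psi=\psi_2$.
\end{itemize}
\end{thm}

\begin{proof}
The first iterate is $x^0=(0,0,-1)$. By~\eqref{eq:off}, its only strongest violator is $\circ$. Hence $Y^1=\{\circ\}$ and $x^1=(0,0,\eps)$, which proves~(i).
\smallskip

For~(ii), first let $\rho=\infty$. For $k\ge1$, all coordinates of $x^k$ are non-negative, so $\|x^k\|_1\le f(x^k)\le\Lambda\eps$ by~\eqref{eq:slater}. Let $y^k$ be the point added at iteration $k$, and let $L$ be a common Lipschitz constant of the functions $g(\cdot,y)$ for $\norm{\cdot}_1$. For $l>k$ we have $g(x^k,y^k)>0$ and $g(x^l,y^k)\le-\eps$, so $\|x^k-x^l\|_1>\eps/L$. A ball of radius $\Lambda\eps$ in $\R^5$ contains only boundedly many points with this separation.

Moreover, $g(x^l,\circ)\ge-\Lambda\eps$ for $l\ge1$, and $g(x^l,y^k)>-2L\Lambda\eps$ for $l>k\ge1$. By induction, a run with $\rho\ge C\eps$ therefore never drops a point if $C$ is large enough. It is then also a run with $\rho=\infty$.
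\smallskip

For~(iii), apply Lemma~\ref{lm:cycle} with $\sigma:=2\eps$. On the hyperplane $\tau=\eps$, the point $\circ$ is active, and $g(x,y)+\eps=h(u,t,\sigma;y)$ for $y\in Y_c$. Extend the certificate of $\xi_k$ by giving $\circ$ the multiplier $4+\psi'(\eps)+2A-B>0$. This certifies $(\xi_k,\eps)$ as the solution of $\SIP_{-\eps}(\{\circ\}\cup S_k)$. By induction,
\begin{align*}
Y^{k+1}=\{\circ\}\cup S_k\qquad\text{and}\qquad x^{k+1}=(\xi_k,\eps)
\end{align*}
until the algorithm stops. It stops at the first $k$ with $H_k\le\eps=\sigma/2$, and this $k$ satisfies $1/(6\eta)<k\le K\le1/\eta$.
\end{proof}

\subsection{Restarting the cycle at every scale}

Example~\ref{ex:five} contains only one slow phase, and a warm start might avoid repeating it for the next value of $\eps$. The second example contains a slow phase at every scale, whichever restriction parameters are used.

\begin{ex} \label{ex:eight}
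Put
\begin{align*}
\zeta_n:=\frac{1}{100}\Big(-\frac12\Big)^n\quad(n\ge-2),\qquad \sigma_n:=32\zeta_n^2=0.0032\cdot4^{-n}\quad(n\ge0),
\end{align*}
and $Z:=[\zeta_{-1},\zeta_{-2}]=[-1/50,1/25]$. The problem $\cP_8(\psi)$ has variables
\begin{align*}
x=(u,t,z_1,z_2,\tau_1,\tau_2)\in X:=[0,1]^4\times[-1,1]^4,
\end{align*}
index set $Y:=Y_c\sqcup(\{1,2\}\times Z)$ and data
\begin{align*}
f(x)&:=\phi(u,t)+\sum_{j=1}^2\big(14\tau_j+\psi(\tau_j)+\psi(z_j)\big),\\
g(x,(j,v))&:=j(2vz_j-v^2)-\tau_j &&(j\in\{1,2\},\ v\in Z),\\
g(x,y)&:=h(u,t,4\tau_1-4\tau_2;y)+\tau_2-2\tau_1 &&(y\in Y_c).
\end{align*}
By~\eqref{eq:off}, the point with $\tau_1=\tau_2=1$ and all other coordinates zero has $G\le-1$. So Condition~\ref{cond:basic} holds with $\eps^*=1$. The origin is feasible, and the constraints $(j,0)$ force $\tau_j\ge0$. Hence $f^*=0$. We always start from the four endpoints
\begin{align*}
Y^0:=\{1,2\}\times\{-1/50,\,1/25\}.
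\end{align*}
The problem $\cP_8(\psi_q)$ satisfies Condition~\ref{cond:uniform} with order $q$. For $q=2$, it asks for the Euclidean projection of $-(1,1,1,1,0,0,14,14)$ onto the feasible set, and $g(x,\cdot)$ is a polynomial of degree at most two on each component of $Y$. $\blacktriangleleft$
\end{ex}

Our lower bounds are expressed through the decreasing function
\begin{align*}
\Phi(s):=\frac{1}{6\psi'(4s)}\qquad(s>0).
\end{align*}

\begin{lm} \label{lm:rounds}
Consider $\cP_8(\psi)$ with $\rho=0$. For $k\ge0$, let $Y^{k+1}$ be an $\eps_k$-update of $Y^k$, where the $\eps_k\in[0,1/2]$ are arbitrary. Then the indices $k$ split into consecutive rounds $n=0,1,\dots$, where round $n$ contains between $1/(6\psi'(\sigma_n))$ and $2+1/\psi'(\sigma_n)$ indices. For every $k$ in round $n$ and every $\eps\in[0,1/2]$, the following holds.
\begin{itemize}
\item[(i)] $\sigma_n/4\le G(x_\eps(Y^k))+\eps\le2\sigma_n$.
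\item[(ii)] $-11\sigma_n\le\val_0(Y^k)\le-\sigma_n$.
\item[(iii)] If $G(x_\eps(Y^k))\le0$, then $f(x_\eps(Y^k))\ge\sigma_n/2$.
\item[(iv)] If $\sigma_n\le s<\sigma_0$, then $k\ge\Phi(s)$.
\end{itemize}
\end{lm}

\begin{proof}
Put $Z_j^n:=\{j\}\times\{\zeta_{n-2},\zeta_{n-1}\}=\{j\}\times\{4\zeta_n,-2\zeta_n\}$, so that $Y^0=Z_1^0\cup Z_2^0$. For given $n$, take $\xi_l$, $S_l$, $H_l$ and $K$ from Lemma~\ref{lm:cycle} with $\sigma=\sigma_n$. The solutions in round $n$ will be among the points
\begin{align*}
x^{n,l}&:=(\xi_l,\ \zeta_n,\ \zeta_n,\ \eps-\sigma_n/4,\ \eps-\sigma_n/2)\qquad(0\le l\le K),\\
\tilde x^{n}&:=(0,\ \zeta_n,\ \zeta_{n+1},\ \eps-\sigma_n/4,\ \eps-\sigma_n/8).
\end{align*}

\emph{Step 1: constraint values.} All these points satisfy $\tau_j=\eps-8jz_j^2$ for $j=1,2$. Therefore
\begin{align} \label{eq:parabola}
g(x,(j,v))+\eps=j\big(9z_j^2-(v-z_j)^2\big).
\end{align}
This expression vanishes for $v\in\{4z_j,-2z_j\}$, is negative for $v=-8z_j$, and has its unique maximum $9jz_j^2$ at $v=z_j$. For $y\in Y_c$, substitution and~\eqref{eq:off} give
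\begin{align}
g(x^{n,l},y)+\eps&=h(\xi_l,\sigma_n;y), \label{eq:on}\\
g(\tilde x^n,y)+\eps&=h(0,0,-\sigma_n/2;y)+3\sigma_n/8\le-\sigma_n/8. \label{eq:erased}
\end{align}
None of these values depends on $\eps$. Hence neither do the active points or the strongest violators.
\smallskip

\emph{Step 2: certificates.} We claim that
\begin{align} \label{eq:solutions}
x^{n,l}=x_\eps(Z_1^n\cup Z_2^n\cup S_l)\qquad\text{and}\qquad\tilde x^n=x_\eps(Z_1^n\cup Z_2^{n+1}).
\end{align}
Feasibility follows from Step~1. For the variables $(u,t)$, we use the certificate of Lemma~\ref{lm:cycle}(ii) in the first case. In the second case no multipliers are needed for $(u,t)$, and we put $A=B=0$.

It remains to choose multipliers for the active points $(j,4z_j)$ and $(j,-2z_j)$. The $\tau_j$-derivative of the Lagrangian vanishes if their sum is $M_j$, where
\begin{align*}
M_1:=14+\psi'(\tau_1)+4A-2B\ge1,\qquad M_2:=14+\psi'(\tau_2)-4A+B\ge1.
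\end{align*}
The $z_j$-derivative then vanishes if the corresponding weighted mean of $4z_j$ and $-2z_j$ equals $-\psi'(z_j)/(2jM_j)$. This number has modulus at most $|z_j|/2$, so suitable positive weights exist. This proves~\eqref{eq:solutions}.
\smallskip

\emph{Step 3: one round.} Suppose that round $n$ begins with the set $Z_1^n\cup Z_2^n$, together with the point $(1,\zeta_{n-3})$ if $n\ge1$. This is true for $n=0$. The additional point is inactive at $x^{n,0}$ because $\zeta_{n-3}=-8\zeta_n$. So the solution is $x^{n,0}$, and the next update drops that point.

At $x^{n,l}$, the maxima of $g+\eps$ on $Y_c$, on $\{2\}\times Z$ and on $\{1\}\times Z$ are
\begin{align} \label{eq:maxima}
H_l,\qquad 9\sigma_n/16,\qquad 9\sigma_n/32 .
\end{align}
An update therefore either produces $Z_1^n\cup Z_2^n\cup S_{l+1}$ or adds the point $(2,\zeta_n)$. Since $1/2<9/16<5/8$, Lemma~\ref{lm:cycle} shows that the second alternative first occurs at some $l$ with $1/(6\psi'(\sigma_n))<l\le K$.

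The resulting set consists of $Z_1^n\cup Z_2^{n+1}$, the point $(2,\zeta_{n-2})$ and some points of $Y_c$. By~\eqref{eq:parabola} and~\eqref{eq:erased}, all its points outside $Z_1^n\cup Z_2^{n+1}$ are inactive at $\tilde x^n$. So $\tilde x^n$ is the next solution, and it closes the round. There, the maxima of $g+\eps$ on $\{1\}\times Z$ and on $\{2\}\times Z$ are $9\sigma_n/32$ and $9\sigma_n/64$. The next update thus adds $(1,\zeta_n)$ and yields
\begin{align*}
Z_1^{n+1}\cup Z_2^{n+1}\cup\{(1,\zeta_{n-2})\},
\end{align*}
as required for round $n+1$. Round $n$ has $l+2$ indices, which is within the stated bounds.
\smallskip

\emph{Step 4: the estimates.} Assertion~(i) follows from the maxima computed in Step~3 and from $H_l\le2\sigma_n$. For $\eps=0$, the term $14(\tau_1+\tau_2)$ of $f$ equals $-21\sigma_n/2$ or $-21\sigma_n/4$. The other terms are non-negative, and their sum is at most $3\sigma_n+\zeta_n^2+\sigma_n^2\le4\sigma_n$. This gives~(ii). If $G\le0$, the constraints $(j,z_j)$ give $\tau_j\ge jz_j^2$. Hence
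\begin{align*}
f\ge14(z_1^2+2z_2^2)\ge21\zeta_n^2\ge\sigma_n/2,
\end{align*}
which is~(iii). In the situation of~(iv), some round $m<n$ has $s<\sigma_m\le4s$, and that round alone contains at least $\Phi(s)$ indices.
\end{proof}

Updates are defined whether or not a stopping test is met. So the lemma also applies to every finite chain of updates starting from $Y^0$. A first consequence is that~\eqref{eq:upper} is sharp at every iteration.

\begin{thm} \label{thm:eight}
Let $q\ge2$, and apply Algorithm~\ref{algo:core} to $\cP_8(\psi_q)$ with $\eps=\rho=0$. Then it does not stop, and
\begin{align*}
f^*-f(x^k)\asymp G(x^k)\asymp(k+1)^{-1/(q-1)}\qquad(k\ge0).
\end{align*}
\end{thm}

\begin{proof}
The length of round $n$ is of order $\sigma_n^{1-q}$, which grows geometrically. So $k+1\asymp\sigma_n^{1-q}$ for $k$ in round $n$. Now use Lemma~\ref{lm:rounds}(i) and~(ii).
\end{proof}

The next lemma shows that the problem is easy when no points are dropped.

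\begin{lm} \label{lm:nodrop}
Consider $\cP_8(\psi)$ and let $\theta\in(0,1/2]$. For $1\le k\le N$, let $x^k=x_{\eps_k}(S^k)$ with $\eps_k\in[0,1/2]$ and $S^k\subset Y$, and let $y^k$ be a strongest violator at $x^k$. Suppose that
\begin{align*}
G(x^k)>0,\qquad G(x^k)+\eps_k\ge\theta,\qquad y^k\in S^l\quad(l>k).
\end{align*}
Then $N\le C\log(1/\theta)$, where $C$ depends only on $\psi$.
\end{lm}

\begin{proof}
The numbers $G(x^k)+\eps_k$ lie in $[\theta,C]$. It therefore suffices to bound, uniformly in $s>0$, the number of indices $k$ with $s/2<G(x^k)+\eps_k\le s$.

For such an index we have $\eps_k\le s$, and so $f(x^k)\le\Lambda s$ by~\eqref{eq:slater}. The constraint $(j,z_j/50)$ has value at most $s$ at $x^k$, which gives $\tau_j\ge z_j^2/50-s$. These inequalities and the form of $f$ imply that $u_i$, $t$, $|\tau_j|$ and $z_j^2$ are at most $Cs$. Hence the rescaled points
\begin{align*}
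\pi_k:=\big(u/s,\ t/s,\ z/\sqrt s,\ \tau/s,\ \eps_k/s\big)\in\R^9
\end{align*}
lie in a bounded set that is independent of $s$.

The function $(x,\eps)\mapsto(g(x,y^k)+\eps)/s$ is affine in the rescaled coordinates, and its gradient is bounded independently of $s$. For $y^k\in Y_c$ this is clear. For $y^k=(j,v)$, the number $v$ is the point of $Z$ nearest to $z_j$, so $|v|\le|z_j|\le C\sqrt s$, which gives the bound. This function exceeds $1/2$ at $\pi_k$ and is at most $0$ at $\pi_l$ for $l>k$. So the points $\pi_k$ are uniformly separated, and their number is bounded.
\end{proof}

\section{Iteration counts of the sequential algorithm}

We now transfer these results to the algorithm that runs the core algorithm for a decreasing sequence of restriction parameters.

\subsection{Sequential algorithm}

The following is Algorithm~4.2 of~\cite{ScPo21} with zero tolerances and with the smallest termination index allowed by Theorem~4.4 there.

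\begin{algo} \label{algo:seq}
Input: $\delta>0$, $\eps_0\in(0,\eps^*/2]$, $r>1$, $\rho\in[0,\infty]$ and a finite set $Y^0\subset Y$.
\begin{enumerate}
\item Put $\eps_m:=\eps_0r^{-m}$. Let $m^*\ge0$ be the first index with $\omega_f(\diam X\cdot\eps_m/\eps^*)\le\delta/2$.
\item For $m=0,\dots,m^*$, run Algorithm~\ref{algo:core} with $\eps=\eps_m$. Start stage $0$ from $Y^0$, and start each later stage from any discretization that has already occurred.
\item Return the last iterate.
\end{enumerate}
We write $\Nseq(\delta)$ for the total number of iterates in all stages.
\end{algo}

In~\cite{ScPo21}, the starting sets of the later stages are left open. Our convention includes the cold start from $Y^0$ and the warm start from the most recent discretization. Some convention is needed for a lower bound, since a suitable discretization could otherwise be supplied for free.

If $f$ is Lipschitz, then
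\begin{align} \label{eq:eps-delta}
\eps_{m^*}\asymp\delta\qquad(\delta\searrow0).
\end{align}
To see this, note that $\omega_f(s)\asymp s$ for $0<s\le\diam X$. The lower estimate follows from convexity, by moving from a maximizer of $f$ towards a minimizer. The minimality of $m^*$ then gives~\eqref{eq:eps-delta}.

\subsection{Upper and lower bounds}

\begin{thm} \label{thm:seq}
Fix the inputs of Algorithm~\ref{algo:seq} other than $\delta$. The following holds for all sufficiently small $\delta$.
\begin{itemize}
\item[(i)] Under Condition~\ref{cond:uniform}, $\Nseq(\delta)\le C\delta^{1-q}$ for every $\rho$.
\item[(ii)] On $\cP_8(\psi)$ with $\rho=0$, we have $\Nseq(\delta)\ge\Phi(2\delta)$.
\item[(iii)] On $\cP_8(\psi)$ with $\rho=\infty$ and warm starts, we have $\Nseq(\delta)\le C\log(1/\delta)$.
\end{itemize}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:upper}, stage $m$ has at most $C\eps_m^{1-q}$ iterates. Summing this geometric sequence and using~\eqref{eq:eps-delta} gives~(i).

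In~(ii), the final discretization arises from $Y^0$ through a chain of updates, each of which the algorithm has carried out. The output is feasible, and by Theorem~4.4 of~\cite{ScPo21} its objective value is at most $f^*+\delta=\delta$. By Lemma~\ref{lm:rounds}(iii), the chain ends in a round with $\sigma_n\le2\delta$. By Lemma~\ref{lm:rounds}(iv), it has length at least $\Phi(2\delta)$ once $2\delta<\sigma_0$.

In~(iii), Lemma~\ref{lm:nodrop} with $\theta=\eps_{m^*}$ applies to the infeasible iterates of all stages together. There are only $m^*+1$ other iterates. By~\eqref{eq:eps-delta}, both numbers are $O(\log(1/\delta))$.
\end{proof}

The proof of~(ii) uses only that the output is a $\delta$-approximate solution of the form $x_\eps(S)$, where $S$ is reached from $Y^0$ by updates with $\rho=0$. So the bound also holds for every other rule for choosing restriction parameters in $[0,1/2]$ and for every other stopping test that guarantees such an output.

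\begin{cor} \label{cor:seq}
Let $\rho=0$.
\begin{itemize}
\item[(i)] On $\cP_8(\psi_q)$, we have $\Nseq(\delta)\asymp\delta^{1-q}$ as $\delta\searrow0$.
\item[(ii)] For every decreasing function $R:(0,\infty)\to[1,\infty)$, there is a profile $\psi\in C^\infty(\R)$ such that $\Nseq(\delta)\ge\Phi(2\delta)\ge R(\delta)$ on $\cP_8(\psi)$ for all small $\delta$.
\end{itemize}
\end{cor}

\begin{proof}
Assertion~(i) follows from Theorem~\ref{thm:seq}(i) and~(ii). For~(ii), put $\chi(s):=e^{-1/s}$ for $s>0$ and $\chi(s):=0$ otherwise. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
\begin{align*}
\psi''(s):=\sum_{n\ge1}\frac{2^{-n}}{6R(2^{-n-3})}\,\chi(|s|-2^{-n}).
\end{align*}
Every derivative of $\chi$ is bounded, so $\psi$ is smooth. For $s>0$, the function $\psi''$ is positive and increasing, and $\psi''(s)\le1/(6R(s/8))$. Hence $\psi$ satisfies Condition~\ref{cond:profile}, and $\psi'(8\delta)\le1/(6R(\delta))$ for $\delta\le1/8$.
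\end{proof}

\section{Iteration counts of the simultaneous algorithm}

The second algorithm maintains one discretization for lower bounds and another for feasible points. We show that, in the worst case, the cost of the first enters the cost of the second through an exponential.

\subsection{Simultaneous algorithm}

The following is Algorithm~5.1 of~\cite{ScPo21} with zero subproblem tolerances, a common initial discretization and termination tolerance $\delta/2$. By Theorem~5.2 there, it stops at a $\delta$-approximate solution under Condition~\ref{cond:basic}.

\begin{algo} \label{algo:sim}
Input: as in Algorithm~\ref{algo:seq}. Put $\check Y:=\hat Y:=Y^0$ and $\eps:=\eps_0$, and repeat:
\begin{enumerate}
\item Compute $\check x:=x_0(\check Y)$ and $\hat x:=x_\eps(\hat Y)$.
\item Distinguish three cases.
\begin{itemize}
\item If $f(\hat x)>f(\check x)+\delta/2$, make a \emph{lower step}: replace $\check Y$ by a $0$-update of $\check Y$, and replace $\eps$ by $\eps/r$.
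\item If $f(\hat x)\le f(\check x)+\delta/2$ and $G(\hat x)>0$, make an \emph{upper step}: replace $\hat Y$ by an $\eps$-update of $\hat Y$.
\item Otherwise stop and return $\hat x$.
\end{itemize}
\end{enumerate}
We write $\Nsim(\delta)$ for the number of iterations and $J$ for the number of lower steps.
\end{algo}

We record two facts. Suppose that a lower step is made after $j$ earlier ones. Then $f(\hat x)\le f^*+\Lambda\eps_0r^{-j}$ by~\eqref{eq:slater}, and Lemma~\ref{lm:slater} gives
\begin{align} \label{eq:lower-step}
\delta/2<\Lambda\eps_0r^{-j}+f^*-f(\check x)\le\Lambda\eps_0r^{-j}+\Lambda\max\{G(\check x),0\}.
\end{align}
When the algorithm stops, $\hat x$ is feasible, and therefore
\begin{align} \label{eq:final}
\eps=\eps_0r^{-J},\qquad\val_\eps(\hat Y)\ge f^*,\qquad\val_0(\check Y)\ge f^*-\delta/2 .
\end{align}

\subsection{Upper and lower bounds}

\begin{thm} \label{thm:sim}
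Fix the inputs of Algorithm~\ref{algo:sim} other than $\delta$. The following holds for all sufficiently small $\delta$.
\begin{itemize}
\item[(i)] Under Condition~\ref{cond:uniform}, $\Nsim(\delta)\le\exp(C\delta^{1-q})$ for every $\rho$.
\item[(ii)] On $\cP_8(\psi)$ with $\rho=0$, we have $J\ge\Phi(\delta/2)$ and
\begin{align*}
\Nsim(\delta)\ge\Phi\big(4\eps_0\,r^{-\Phi(\delta/2)}\big).
\end{align*}
\item[(iii)] On $\cP_8(\psi)$ with $\rho=\infty$, we have $\Nsim(\delta)\le C\log(1/\delta)$.
\end{itemize}
\end{thm}

\begin{proof}
For~(i), let $\check x_j$ be the point $\check x$ after $j$ lower steps. These points follow Algorithm~\ref{algo:core} with $\eps=0$ until one of them is feasible. From then on they all equal the solution of~\eqref{eq:SIP}, because dropping inactive points and adding a satisfied constraint does not change the minimizer. By Proposition~\ref{prop:upper}, $f^*-f(\check x_j)\le Cj^{-1/(q-1)}$ for $j\ge1$. The first inequality in~\eqref{eq:lower-step} now yields $J\le C\delta^{1-q}$.

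The upper steps made with one value of $\eps$ form an initial part of a run of Algorithm~\ref{algo:core}. By Proposition~\ref{prop:upper} again,
\begin{align*}
\Nsim(\delta)\le J+1+C\sum_{j=0}^J(\eps_0r^{-j})^{1-q}\le\exp(C\delta^{1-q}).
\end{align*}

For~(ii), Lemma~\ref{lm:rounds} applies to the successive sets $\check Y$ and, separately, to the successive sets $\hat Y$. By~\eqref{eq:final} and part~(ii) of that lemma, the final set $\check Y$ belongs to a round with $\sigma_n\le\delta/2$. Part~(iv) gives $J\ge\Phi(\delta/2)$. Since the final point $\hat x$ is feasible, part~(i) shows that the final set $\hat Y$ belongs to a round $n'$ with
\begin{align*}
\sigma_{n'}\le4\eps_0r^{-J}\le4\eps_0r^{-\Phi(\delta/2)}.
\end{align*}
For small $\delta$, the right-hand side is less than $\sigma_0$. Part~(iv) then gives the stated lower bound on the number of upper steps.
\smallskip

For~(iii), note that by~\eqref{eq:lower-step} every lower step satisfies
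\begin{align} \label{eq:alternative}
\eps_0r^{-j}>\frac{\delta}{4\Lambda}\qquad\text{or}\qquad G(\check x)>\frac{\delta}{4\Lambda}.
\end{align}
The first case occurs $O(\log(1/\delta))$ times. By Lemma~\ref{lm:nodrop}, so does the second. Hence $\eps\ge\delta^C$ throughout the run. Applying Lemma~\ref{lm:nodrop} to the upper steps with $\theta=\delta^C$ finishes the proof.
\end{proof}

\begin{cor} \label{cor:sim}
Let $\rho=0$.
\begin{itemize}
\item[(i)] On $\cP_8(\psi_q)$, we have $\log\Nsim(\delta)\asymp\delta^{1-q}$ as $\delta\searrow0$. For $q=2$ and small $\delta$,
\begin{align*}
\Nsim(\delta)\ge\frac{r^{1/(12\delta)}}{96\,\eps_0}.
\end{align*}
\item[(ii)] With $R$ and $\psi$ as in Corollary~\ref{cor:seq}(ii), we have $\Nsim(\delta)\ge R(\delta)$ on $\cP_8(\psi)$ for all small $\delta$.
\end{itemize}
\end{cor}

\begin{proof}
For~(i), insert $\Phi(s)=(4s)^{1-q}/6$ into Theorem~\ref{thm:sim}. For~(ii), use $\Nsim(\delta)\ge J\ge\Phi(\delta/2)\ge\Phi(2\delta)$.
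\end{proof}

For instance, the values $q=r=2$, $\eps_0=1/2$ and $\delta=10^{-3}$ meet the smallness requirements in the proof of Theorem~\ref{thm:sim}(ii). They lead to more than $10^{23}$ iterations.

The exponential can be avoided if an upper bound for $\Lambda$ is known. Suppose that $\eps_0>\delta/(4\Lambda)$ and that a lower step replaces $\eps$ by $\max\{\eps/r,\delta/(4\Lambda)\}$. Under Condition~\ref{cond:uniform}, the proof of Theorem~\ref{thm:sim}(i) still gives $J\le C\delta^{1-q}$, and the sum of $\eps^{1-q}$ over the distinct values of $\eps$ is now $O(\delta^{1-q})$. The modified algorithm thus needs $O(\delta^{1-q})$ iterations. For $\rho=0$, this order is optimal by the observation after Theorem~\ref{thm:seq}.

\section{Shape-constrained regression}

The preceding lower bounds require $\rho=0$. In non-parametric regression, one of the applications proposed in~\cite{ScPo21}, an exponential lower bound holds for every $\rho$. It also applies to the size of the discretization.

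\begin{ex} \label{ex:regression}
We fit an increasing function to the data points $(0,1)$ and $(1,-1)$, with an $L^2$ penalty. Let $Y:=[0,1]$ and
\begin{gather*}
X:=\{v\in C^1([0,1]):\ |v|\le1,\ |v'|\le1,\ v'\text{ is $1$-Lipschitz}\},\\
f(v):=(v(0)-1)^2+(v(1)+1)^2+\norm{v}_{L^2}^2,\qquad g(v,y):=-v'(y).
\end{gather*}
By the Arzel\`a--Ascoli theorem, $X$ is compact in $C^1([0,1])$. The objective is Lipschitz and strictly convex on $X$, and Condition~\ref{cond:basic} holds with $\bar x(y)=y$ and $\eps^*=1$. The identity
\begin{align} \label{eq:regression}
f(v)=2+2\big(v(1)-v(0)\big)+v(0)^2+v(1)^2+\norm{v}_{L^2}^2
\end{align}
shows that the solution is $v=0$ and that $f^*=2$. $\blacktriangleleft$
\end{ex}

\begin{thm} \label{thm:regression}
Consider Example~\ref{ex:regression} with any fixed $\eps_0\in(0,1/2]$, $r>1$ and finite $Y^0$. The following holds for all sufficiently small $\delta$.
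\begin{itemize}
\item[(i)] For every $\rho\in[0,\infty]$, the final discretization of Algorithm~\ref{algo:seq} has at least $c/\delta$ points. The final discretization $\hat Y$ of Algorithm~\ref{algo:sim} has at least $c\,r^{1/(2\delta)}$ points.
\item[(ii)] For $\rho=\infty$, we have $\Nseq(\delta)\asymp1/\delta$ and $\log\Nsim(\delta)\asymp1/\delta$.
\end{itemize}
\end{thm}

\begin{proof}
Let $S\subset[0,1]$ be finite, and let $d(y)$ be the distance from $y$ to $S\cup\{0,1\}$. The set $S$ cuts $[0,1]$ into at most $|S|+1$ intervals. If their lengths are $l_i$, then
\begin{align*}
D:=\int_0^1d(y)\,\mathrm{d}y=\frac14\sum_il_i^2\in\Big[\frac{1}{4(|S|+1)},\frac14\Big].
\end{align*}
The function $v(y):=-\int_0^yd(s)\,\mathrm{d}s$ belongs to $X$ and satisfies $v'=0$ on $S$. By~\eqref{eq:regression}, $f(v)\le2-2D+2D^2\le2-D$. Together with~\eqref{eq:slater}, this gives
\begin{align} \label{eq:size}
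\val_\eps(S)\le f^*-\frac{1}{4(|S|+1)}+\Lambda\eps\qquad(0\le\eps\le1/2).
\end{align}
In particular, $x_\eps(S)$ with $\eps>0$ can be feasible only if $|S|+1\ge1/(4\Lambda\eps)$. With~\eqref{eq:eps-delta}, this proves the first part of~(i).

When Algorithm~\ref{algo:sim} stops, \eqref{eq:final} and~\eqref{eq:size} give $|\check Y|+1\ge1/(2\delta)$. Each lower step adds at most one point, so $J\ge1/(2\delta)-1-|Y^0|$. Therefore
\begin{align*}
|\hat Y|+1\ge\frac{r^J}{4\Lambda\eps_0}\ge c\,r^{1/(2\delta)},
\end{align*}
which proves the second part of~(i).
\smallskip

The lower bounds in~(ii) follow from~(i), since every iteration adds at most one point. For the upper bounds, let $v=x_\eps(S)$ with $G(v)>0$, and let $y^*$ be a strongest violator at $v$. We have $v'\ge\eps$ on $S$ and $v'(y^*)=-G(v)$. As $v'$ is $1$-Lipschitz, the distance from $y^*$ to $S$ is at least $G(v)+\eps$. For $\rho=\infty$ and $\theta>0$, a chain of updates at infeasible points thus contains at most $1+1/\theta$ updates with $G(v)+\eps\ge\theta$.

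Stage $m$ of Algorithm~\ref{algo:seq} therefore has at most $2+1/\eps_m$ iterates, and~\eqref{eq:eps-delta} gives $\Nseq(\delta)\le C/\delta$. For Algorithm~\ref{algo:sim}, the alternative~\eqref{eq:alternative} holds on every problem, and here it gives $J\le C/\delta$. The number of upper steps is at most $1+r^J/\eps_0$. Hence $\Nsim(\delta)\le\exp(C/\delta)$.
\end{proof}

\begin{small}
\begin{thebibliography}{99}

\bibitem{Be55} E.M.L. Beale: \emph{Cycling in the dual simplex algorithm.} Naval Res. Logist. Quart.~\textbf{2} (1955), 269--275

\bibitem{BlFa76} J.W. Blankenship, J.E. Falk: \emph{Infinitely constrained optimization problems.} J. Optim. Theory Appl.~\textbf{19} (1976), 261--281

\bibitem{CaCu68} M.D. Canon, C.D. Cullum: \emph{A tight upper bound on the rate of convergence of the Frank--Wolfe algorithm.} SIAM J. Control~\textbf{6} (1968), 509--516

\bibitem{CeOu22} M. Cerulli, A. Oustry, C. D'Ambrosio, L. Liberti: \emph{Convergent algorithms for a class of convex semi-infinite programs.} SIAM J. Optim.~\textbf{32} (2022), 2493--2526

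\bibitem{Ja13} M. Jaggi: \emph{Revisiting Frank--Wolfe: projection-free sparse convex optimization.} Proceedings of the 30th International Conference on Machine Learning (2013), 427--435

\bibitem{Mi11} A. Mitsos: \emph{Global optimization of semi-infinite programs via restriction of the right-hand side.} Optimization~\textbf{60} (2011), 1291--1308

\bibitem{OuCe25} A. Oustry, M. Cerulli: \emph{Convex semi-infinite programming algorithms with inexact separation oracles.} Optim. Lett.~\textbf{19} (2025), 437--462. Theorem numbers refer to arXiv:2307.14181

\bibitem{ScPo21} J. Schmid, M. Poursanidis: \emph{Approximate solutions of convex semi-infinite optimization problems in finitely many iterations.} arXiv:2105.08417 (2021)

\bibitem{SeKu19} T. Seidel, K.-H. K\"ufer: \emph{An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence.} arXiv:1910.13798 (2019)

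\bibitem{To70} D.M. Topkis: \emph{Cutting-plane methods without nested constraint sets.} Oper. Res.~\textbf{18} (1970), 404--413

\bibitem{TuJaKa23} E.M. Turan, J. J\"aschke, R. Kannan: \emph{Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs.} arXiv:2303.00219 (2023)

\end{thebibliography}
\end{small}

\end{document}
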